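\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gd}{\mathcal{G}^{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\deglist}{\text{\rm deg-list}}
\DeclareMathOperator{\sort}{sort}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof of the Lipschitz Extension Theorem\\ for the Degree List}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Raskhodnikova and Smith proved that the sorted degree list has an efficiently
computable Lipschitz extension, with stretch $3/2$, from graphs of bounded degree to
all graphs. Later work reached stretch $1$ with a greedy algorithm. These proofs
compare the solutions on two neighboring graphs by decomposing their difference into
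paths.

We give a proof of a few lines, with stretch $1$, that needs no decomposition. Each
node has a budget from which it pays for its edges. Deleting a node amounts to setting
its budget to zero, and processing an edge never increases the $\ell_1$ distance
between two budget vectors. The triangle inequality finishes the proof.

The same approach shows that the original flow-based extension of Raskhodnikova and
Smith also has stretch $1$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{node differentially private} algorithm must conceal whether any one person,
with all of that person's connections, is present in a network. Adding noise achieves
this if the noise is scaled to the largest effect that a node can have on the
statistic being released~\cite{DMNS06}. For the list of degrees this effect is very
large, since one node may be adjacent to all the others. On graphs of small maximum
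degree, however, it is small. This suggests releasing a different function, one that
agrees with the statistic on such graphs and is insensitive
everywhere~\cite{BBDS13,KNRS13,CZ13}.

\paragraph{Lipschitz extensions.} The following notion describes the replacement.

\begin{definition}[Lipschitz extension]
A map between metric spaces is \emph{$c$-Lipschitz} if it increases no distance by a
factor of more than $c$. Its \emph{Lipschitz constant} is the least such $c$. Suppose
$X'\subseteq X$ and $f\colon X'\to Y$ has Lipschitz constant $c$. A \emph{Lipschitz
extension of $f$ with stretch $s$} is an $sc$-Lipschitz map $X\to Y$ that equals $f$
on $X'$.
\end{definition}

\paragraph{Metrics on graphs and lists.}
We write $\G$ for the finite simple labeled graphs and, for an integer $D\ge1$, write
$\Gd$ for those of maximum degree at most $D$. The distance between two graphs is the
least number of steps that turn one into the other, where a step inserts or deletes a
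node together with its edges. The function $\deglist$ lists the degrees of a graph in
nonincreasing order. Its values lie in $\ell_1^*$, the space of finite real sequences
under the $\ell_1$ distance, with missing entries read as zeros. Its Lipschitz
constant on $\Gd$ is $2D$: deleting a node removes at most $D$ edges, and deleting the
center of a star with $D$ leaves attains the bound.

\paragraph{Known extensions and their proofs.}
A real-valued function can always be extended with stretch~$1$~\cite{McShane34}, but a
vector-valued one in general cannot. The main theorem of Raskhodnikova and
Smith~\cite[Theorem~1.3]{RS15} is that $\deglist$ has a polynomial-time extension from
$\Gd$ to $\G$ with stretch $3/2$. They minimize a quadratic function over the flows in
a network from~\cite{KNRS13}. To compare two optimal flows, they decompose the
difference into paths and cycles, divide these into three groups, and bound each group
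by a separate argument.

Day, Li and Lyu~\cite{DLL16} found a simpler construction: scan the edges in a fixed
order, and keep an edge if both endpoints have fewer than $D$ kept edges so far. Jain,
Smith and Wagaman~\cite{JSW24} studied its stability on graph streams. Aden-Ali,
Sealfon, Smith, Steinke and Ullman~\cite[Section~4]{ASSSU26} used it to extend the
degree list, even with edge weights, with stretch~$1$. The analysis
in~\cite{DLL16,ASSSU26} is the simplest earlier proof that we know; see
\cite[Section~1.3.2]{ASSSU26} for an overview. It follows the executions on two
neighboring graphs and arranges the edges on which they disagree into at most $D$
edge-disjoint alternating paths that start at the extra node. It then adds up the
effects of these paths on the degrees.

\subsection{Our Contributions}

\paragraph{A short proof of the extension theorem (Section~\ref{sec:greedy}).}
We prove the theorem of~\cite{RS15} in its sharp form.

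\begin{theorem}\label{thm:main}
For every $D\ge 1$, the function $\deglist\colon\Gd\to\ell_1^*$ extends to $\G$ with
stretch $1$, and hence with stretch $3/2$. On a graph with $n$ nodes and $m$ edges,
the extension can be evaluated with $O((n+m)\log n)$ operations.
\end{theorem}

The algorithm is that of~\cite{DLL16}, and the bound is known~\cite{DLL16,ASSSU26}.
Our contribution is the proof. We regard the scan as a map on vectors of node budgets.
The executions on two neighboring graphs then become \emph{one} map evaluated at two
points at distance $D$, and that map is a composition of $1$-Lipschitz maps. There are
no paths to construct or count, and the edges of the extra node need no separate
accounting. The whole proof consists of Section~\ref{sec:proof} and a standard fact
about sorting.

One observation is shared with the earlier analysis: two executions can disagree on an
edge only if some endpoint is full in just one of them. Comparing greedy executions
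through their unused capacity is also familiar from online matching~\cite{KVV90}.

\paragraph{The flow-based extension has optimal stretch (Section~\ref{sec:flow}).}
The greedy extension depends on the node labels, whereas the function $\hat f_D$
constructed in~\cite{RS15} is invariant under isomorphism. Our approach applies to
that function too. It improves the bound $3D$ of~\cite[Theorem~4.3]{RS15} to $2D$,
which to our knowledge is new.

\begin{theorem}\label{thm:flow}
The function $\hat f_D$ is a polynomial-time extension of $\deglist$ from $\Gd$ to
$\G$ with stretch $1$.
\end{theorem}

Theorem~\ref{thm:main} does not rely on this result.

\section{Definitions and Basic Tools}\label{sec:defs}

\paragraph{Notation.}
Node labels come from a fixed ordered set, such as the bit strings. Edges are ordered
lexicographically, by smaller and then larger endpoint. The graph $G-w$ is $G$ without
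the node $w$ and its edges. A vector indexed by the nodes of $G-w$ is given the entry
$0$ at $w$. We write $\one_v$ for the unit vector at $v$, and $\vec D$ for a vector
with every entry equal to $D$. By the triangle inequality, a function on $\G$ is
$c$-Lipschitz if its values at $G$ and $G-w$ are always within distance $c$.

\paragraph{Sorting.}
Let $\sort(x)$ list the entries of $x$ in nonincreasing order. As
in~\cite{HLMJ09,RS15}, the next fact lets us work with unsorted vectors.

\begin{lemma}\label{lem:sort}
For $x,y\in\R_{\ge0}^n$, we have $\|\sort(x)-\sort(y)\|_1\le\|x-y\|_1$.
\end{lemma}

\begin{proof}
Write $\|x-y\|_1=\int_0^\infty|\{i:x_i>t\}\,\triangle\,\{i:y_i>t\}|\,dt$. Sorting
preserves the sizes of the two sets and makes them nested, so the integrand cannot
grow.
\end{proof}

\section{Lipschitz Extensions of the Degree List and Distribution}\label{sec:greedy}

\subsection{The Greedy Extension of the Degree List}\label{sec:proof}

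One might hope that deleting a node changes few of the edges kept by the scan. This is
false: if $D=1$ and a path is scanned from left to right, then deleting its first node
reverses every decision~\cite[Figure~1]{ASSSU26}. We therefore describe the scan
without recording the edges at all.

\begin{definition}[Greedy extension, after~\cite{DLL16}]\label{def:greedy}
A \emph{budget} for $G=(V,E)$ is a vector $b\in\mathbb Z_{\ge0}^V$. It \emph{pays for}
an edge $uv$ if $b_u>0$ and $b_v>0$. Let
\[
T_{uv}(b)=\begin{cases}
b-\one_u-\one_v&\text{if $b$ pays for $uv$,}\\
b&\text{otherwise.}
\end{cases}
\]
Let $T_G=T_{e_m}\circ\dots\circ T_{e_1}$, where $e_1,\dots,e_m$ are the edges of $G$
in order. The amounts spent when every node starts with $D$ form the vector
$x(G)=\vec D-T_G(\vec D)$. The extension is $\sort(x(G))$.
\end{definition}

To compute the extension, we sort the edges, scan them once, and sort the result.
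In view of Lemma~\ref{lem:sort}, Theorem~\ref{thm:main} thus reduces to the following
statement.

\begin{theorem}\label{thm:greedy}
Let $G\in\G$.
\begin{enumerate}
\item If $G\in\Gd$, then $x(G)$ is the vector of degrees of $G$.
\item For every node $w$ of $G$, we have $\|x(G)-x(G-w)\|_1\le 2D$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:greedy} (item 1)]
When the scan reaches an edge, each endpoint has spent at most $D-1$. So every edge is
paid for.
\end{proof}

\begin{lemma}\label{lem:step}
Each $T_{uv}$ is $1$-Lipschitz in the $\ell_1$ norm. Hence so is $T_G$.
\end{lemma}

\begin{proof}
If both or neither of the budgets $b,b'$ pay for $uv$, their difference is unchanged.
Suppose that only one does, say $b$. Then some endpoint, say $u$, has $b'_u=0<b_u$.
The gap $|b_u-b'_u|$ shrinks by $1$, the gap at $v$ grows by at most $1$, and no other
gap changes.
\end{proof}

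\begin{proof}[Proof of Theorem~\ref{thm:greedy} (item 2)]
Let $b=\vec D$ and $b'=\vec D-D\one_w$. Started from $b'$, the scan of $G$ pays for no
edge at $w$, so on the other nodes it is the scan of $G-w$. Thus
$x(G-w)=b'-T_G(b')$, while $x(G)=b-T_G(b)$. By Lemma~\ref{lem:step},
\begin{equation}\label{eq:main}
\|x(G)-x(G-w)\|_1\le\|b-b'\|_1+\|T_G(b)-T_G(b')\|_1\le 2\|b-b'\|_1=2D.
\end{equation}
This completes the proof of Theorem~\ref{thm:greedy}, and with it that of
Theorem~\ref{thm:main}.
\end{proof}

\subsection{From the Degree List to Related Statistics}\label{sec:related}

Three other known bounds follow directly.

\paragraph{The degree distribution.}
Outside the coordinate $w$, the vector $x(G)-x(G-w)$ equals $T_G(b')-T_G(b)$, an
integer vector of $\ell_1$ norm at most $D$. So at most $D$ nodes other than $w$
change their value. Each affects two bins of the histogram of $x(G)$, and $w$ affects
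one. The histogram is therefore $(2D+1)$-Lipschitz, as shown in~\cite{DLL16}.

\paragraph{The extension error.}
Let $\eta=\sum_v\max\{\deg(v)-D,0\}$. Every unpaid edge has an endpoint $v$ that spent
$D$, and such a node lies on exactly $\deg(v)-D$ unpaid edges. So at most $\eta$ edges
are unpaid, and Lemma~\ref{lem:sort} gives $\|\sort(x(G))-\deglist(G)\|_1\le2\eta$.
This is the accuracy guaranteed for $\hat f_D$ in~\cite[Lemma~4.10]{RS15}.

\paragraph{Weighted degrees.}
Suppose the edges have weights in $[0,1]$. Following~\cite{ASSSU26}, scan them by
decreasing weight, breaking ties lexicographically, and report the total weight of the
paid edges at each node. The edges of weight greater than $t$ form a spanning subgraph
$G_t$ and are scanned first, so the reported vector is $\int_0^1x(G_t)\,dt$, with $x$
computed in the new order. The proof of~\eqref{eq:main} works for any order that $G-w$
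inherits from $G$. Integrating~\eqref{eq:main} over $t$ shows that the reported vector
is $2D$-Lipschitz, which is the weighted bound of~\cite[Section~4]{ASSSU26}.

\section{The Flow-Based Extension}\label{sec:flow}

We first restate the construction of~\cite[Definitions~4.1 and~4.2]{RS15}, allowing an
arbitrary budget.

\begin{definition}[Flow-based extension]\label{def:flow}
Given $G=(V,E)$, let $W$ contain a left copy $v_\ell$ and a right copy $v_r$ of each
$v\in V$. Let $F$ contain the edges $u_\ell v_r$ and $v_\ell u_r$ for each $uv\in E$,
and let $B\in\{0,1\}^{W\times F}$ be the incidence matrix of the graph $(W,F)$. For
$b\in\R_{\ge0}^W$, let $R_G(b)$ be the unique point of least Euclidean norm in the
nonempty polytope
\[
\{\,b-Bz \;:\; z\in[0,1]^F,\ Bz\le b\,\}.
\]
Then $\hat f_D(G)$ is the sorted left half of $\vec D-R_G(\vec D)$.
\end{definition}

In the language of~\cite{RS15}, $z$ is the flow between the two copies of $V$, the
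vector $Bz$ lists the flows out of the source and into the sink, and
$\|\vec D-Bz\|_2^2$ is the objective. For $b=\vec D$, exchanging left and right copies
preserves the polytope. By uniqueness, the two halves of $\vec D-R_G(\vec D)$ are
equal.

We need a counterpart of Lemma~\ref{lem:step}. Its proof uses the Karush--Kuhn--Tucker
conditions for linear constraints~\cite[Section~28]{Roc70}: at a minimum of a
differentiable convex function over a polyhedron, the negative gradient is a
nonnegative combination of the outer normals of the tight constraints. The device of
pairing with a sign vector is borrowed from proofs of $L^1$ contraction for elliptic
equations, as in~\cite{BS73}.

\begin{lemma}\label{lem:flow}
The map $R_G$ is $1$-Lipschitz in the $\ell_1$ norm.
\end{lemma}

\begin{proof}
Let $r=R_G(b)=b-Bz$. The negative gradient of $\frac12\|b-Bz\|_2^2$ in $z$ is
$B^\top r$. Let $\lambda\ge0$ be the multipliers of the constraints $Bz\le b$, and put
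$y=r-\lambda$. Since $r\ge 0$ and $\lambda_ir_i=0$, we have $r_i=\max\{y_i,0\}$. The
vector $B^\top y$ is a nonnegative combination of outer normals of the tight
constraints among $0\le z\le1$. So for each $ij\in F$,
\begin{equation}\label{eq:kkt}
y_i+y_j>0\ \Rightarrow\ z_{ij}=1,\qquad\qquad y_i+y_j<0\ \Rightarrow\ z_{ij}=0.
\end{equation}

Define $r',z',y'$ in the same way for a second budget $b'$, and let
$\sigma_i=\sign(y_i-y'_i)\in\{-1,0,1\}$. If $\sigma_i+\sigma_j>0$ on an edge $ij$,
then $y_i+y_j>y'_i+y'_j$. The first of these sums is then positive or the second is
negative, so $z_{ij}\ge z'_{ij}$ by~\eqref{eq:kkt}. Symmetrically,
$\sigma_i+\sigma_j<0$ gives $z_{ij}\le z'_{ij}$. Hence
\[
\langle\sigma,B(z-z')\rangle=\sum_{ij\in F}(\sigma_i+\sigma_j)(z_{ij}-z'_{ij})\ge0 .
\]
Since $\max\{\cdot,0\}$ is nondecreasing, $|r_i-r'_i|=\sigma_i(r_i-r'_i)$ for all $i$.
Therefore
\[
\|r-r'\|_1=\langle\sigma,b-b'\rangle-\langle\sigma,B(z-z')\rangle\le\|b-b'\|_1 .
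\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
Convex quadratic programs with rational data can be solved exactly in polynomial
time~\cite{KTK80}, so $\hat f_D$ is computable in polynomial time. If $G\in\Gd$, then
the all-ones vector $z$ is feasible for $\vec D$ and minimizes every coordinate of the
nonnegative vector $\vec D-Bz$. Thus $\hat f_D(G)=\deglist(G)$.

Now take any graph $G$ and node $w$. Let $b=\vec D$, and obtain $b'$ by setting the
entries at $w_\ell$ and $w_r$ to zero. The constraint $Bz\le b'$ forces $z$ to vanish
on all edges at these two nodes, which leaves the program for $G-w$. As
in~\eqref{eq:main}, Lemma~\ref{lem:flow} shows that $b-R_G(b)$ and $b'-R_G(b')$ are
within $\ell_1$ distance $2\|b-b'\|_1=4D$. Each of these vectors has two equal halves,
so their left halves are within $2D$. By Lemma~\ref{lem:sort},
$\|\hat f_D(G)-\hat f_D(G-w)\|_1\le2D$.
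\end{proof}

\end{document}
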